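# Sharp Thresholds for Reconstructing Smooth Bodies from Gaussian Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a superlevel set of a Gaussian kernel density estimate has the topology of the underlying shape. The shape is a compact body $S\subset\mathbb R^d$, $d\ge2$, with the uniform measure and with reach at least $R$ on both sides. Scale the estimate so that it equals the Gaussian mass of $S$, and let $\theta$ be the mass that the Gaussian of bandwidth $\sigma$ gives to a centered ball of radius $R$.

We construct examples showing that no level outside $[1-\theta,\theta]$ recovers the homotopy type of every such body. We then prove that every level inside this interval does, provided $R/\sigma$ exceeds an absolute constant. In dimensions $2$ and $3$, and in all sufficiently large dimensions, the largest bandwidth that works for every body is exactly $R/r_d$, where $r_d\approx\sqrt d$ is the median length of a standard Gaussian vector. In every dimension it lies between $R/(\sqrt d+1)$ and $R/r_d$. The guarantee of Phillips, Wang and Zheng requires $\sigma=O(R/\sqrt{d\log d})$ and deteriorates with the volume of $S$.

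## 1 Introduction

A common way to extract a shape from data is to smooth the data with a Gaussian and keep the region where the result is large. Two numbers must be chosen, the bandwidth and the level. A large bandwidth suppresses sampling noise, but too much smoothing erases components and fills cavities.

Smoothing can also add features. Sums of Gaussians can have more modes than terms [8], and Gaussian blurring can create critical points when $d\ge2$ [7]. Stability theorems can show that such features are short-lived, but not that they are absent from a given superlevel set.

Phillips, Wang and Zheng [14] gave a sufficient condition for a single superlevel set to be homotopy equivalent to a solid body. We ask how far this condition can be relaxed. There are two evident obstructions: a ball can fade below the level, and a ball-shaped cavity can rise above it. We show that, once the reach is a large enough constant multiple of the bandwidth, these are the only ones.

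### 1.1 Kernel Density Estimates of Regular Bodies

Throughout, $d\ge2$ and $B(x,r)$ is an open ball. A *body* is a nonempty compact set $S\subset\mathbb R^d$ that is the closure of its interior. It is *$R$-regular* if every $y\in\partial S$ has a unit vector $n(y)$ with
$$B(y-Rn(y),R)\subset S,\qquad B(y+Rn(y),R)\cap S=\emptyset .$$
This is the rolling-ball form of the condition that $S$ and the closure of its complement both have reach at least $R$ [11, 17].

As in [14], let $K(p,x)=\sigma^2\exp(-\|p-x\|^2/2\sigma^2)$ and $\mathrm{KDE}_\mu(x)=\int K(p,x)\,d\mu(p)$. With $\kappa(\mu,\nu)=\iint K\,d\mu\,d\nu$, the *kernel distance* is
$$D_K(\mu,\nu)=\sqrt{\kappa(\mu,\mu)+\kappa(\nu,\nu)-2\kappa(\mu,\nu)} .$$
Let $\mu$ be the uniform probability measure on $S$, and let $Y$ be a standard Gaussian vector. Then $\mathrm{KDE}_\mu=a\,u$, where
$$u(x)=\Pr[x+\sigma Y\in S],\qquad a=\sigma^2(2\pi\sigma^2)^{d/2}/\mathrm{Vol}(S).$$
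We write $U_t=\{x: u(x)\ge t\}$. These are the superlevel sets of $\mathrm{KDE}_\mu$, and also the sublevel sets of $d^K_\mu(x)=D_K(\mu,\delta_x)$. Finally, put
$$\theta=\Pr[\sigma\|Y\|\le R],$$
and let $r_d$ be the median of $\|Y\|$. Thus $\theta\ge1/2$ exactly when $\sigma\le R/r_d$. It is known that $d-2/3<r_d^2<d$ [6].

### 1.2 Reconstruction from Smoothed Data: A Review

Offsets [3] and sublevel sets of the distance to a measure [4] recover homotopy type under reach conditions. For the kernel distance, the homotopy inference of [14, Section 4.3] assumes that $S$ is $R$-regular and that
$$\sigma\le\frac{R}{6\sqrt{12+3\ln(4/G)}},\qquad G=\frac{\mathrm{Vol}\,B(0,\sigma/2)}{\mathrm{Vol}(S)} .$$
Since $G\le(\sigma/2R)^d$, for $\sigma\le R$ this forces $\sigma=O(R/\sqrt{d\log d})$. The permitted bandwidth also tends to $0$ as $\mathrm{Vol}(S)$ grows.

Statistical work compares the persistence diagram of an empirical estimate with that of its expectation [5, 10], or removes spurious homology by using two levels [1]. Neither approach determines when one superlevel set of the expectation has the topology of $S$.

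In image analysis, Stelldinger and Köthe treat regular planar sets blurred by a disk [15]. They also treat digitizations after radially symmetric blurring in two and three dimensions [16]. The map $S\mapsto U_{1/2}$ is one step of the Merriman–Bence–Osher scheme [12], whose iterates converge to mean curvature flow as $\sigma\to0$ [9]. We know of no earlier sharp threshold for Gaussian smoothing to preserve the topology of regular bodies.

### 1.3 Our Results

We begin with the lower bound, which holds for all parameters.

**Theorem 1.1 (Obstruction).** *For all $d\ge2$ and $R,\sigma,\varepsilon>0$ there is an $R$-regular body $S$ such that $U_t$ is not homotopy equivalent to $S$ for any $t\ge\theta+\varepsilon$ or any $t\le1-\theta-\varepsilon$. In particular, if $\sigma>R/r_d$, there is one body for which every level fails.*

Our main result is the converse.

**Theorem 1.2 (Exact range of levels).** *There is an absolute constant $C_0$ such that, whenever $d\ge2$ and $R/\sigma\ge C_0$,*
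$$U_t\simeq S\ \text{ for every $R$-regular body } S\subset\mathbb R^d\quad\Longleftrightarrow\quad 1-\theta\le t\le\theta .$$
*For these levels $U_t$ is ambient isotopic to $S$, unless $S$ is a ball of radius $R$ and $t=\theta$, in which case $U_t$ is its center.*

If $d\ge C_0^2+1$, the equivalence holds for *every* bandwidth. Indeed, the interval is nonempty only if $R/\sigma\ge r_d\ge C_0$, and otherwise Theorem 1.1 applies.

The next result has explicit constants. Let $\Phi$ and $\varphi_1$ be the standard normal distribution function and density.

**Theorem 1.3 (Explicit bound).** *Let $S$ be $R$-regular, let $t=\Phi(z)$, and put $\rho=\sqrt d+\sqrt{1+z^2}$. If $\sigma\le R/\rho$, then $U_t$ is ambient isotopic to $S$, and*
$$\sigma\|\nabla u(x)\|>\varphi_1(z)\sqrt{1-\rho^2\sigma^2/R^2}\qquad\text{whenever }u(x)=t .$$

Call $\sigma$ *admissible* if every $R$-regular body $S\subset\mathbb R^d$ has some level $t$ with $U_t\simeq S$. The level may depend on $S$.

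**Theorem 1.4 (Critical bandwidth).** *If $d\in\{2,3\}$ or $d\ge C_0^2+1$, then $\sigma$ is admissible if and only if $\sigma\le R/r_d$. For every $d\ge2$, it is admissible if $\sigma\le R/(\sqrt d+1)$ and inadmissible if $\sigma>R/r_d$. In each admissible case listed, $t=1/2$ works for all bodies.*

In the plane $r_2=\sqrt{2\ln2}$. So a bandwidth is admissible exactly when the kernel's full width at half maximum is at most $2R$.

We do not compute $C_0$. The exact range of levels is left open when $r_d<R/\sigma<C_0$, and the exact critical bandwidth is left open when $4\le d<C_0^2+1$.

## 2 Gaussian Properties of Regular Bodies

By scaling we take $\sigma=1$, except where $\sigma$ is displayed. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ its density. Put $I=\varphi_1\circ\Phi^{-1}$.

Let $S$ be $R$-regular and $M=\partial S$. We use the following standard facts [11, 17]. The set $M$ is a $C^{1,1}$ hypersurface with outer normal $n$. Its principal curvatures $\kappa_i$ exist almost everywhere and lie in $[-1/R,1/R]$. The map $(y,r)\mapsto y+rn(y)$ is a Lipschitz homeomorphism from $M\times(-R,R)$ onto the open $R$-neighborhood of $M$, with Jacobian $\prod_i(1+r\kappa_i)$.

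To study $u$ at a point, we move that point to the origin. Define
$$W=\int_M\varphi\,dA,\qquad \mathbb E f=\frac1W\int_M f\varphi\,dA .$$
Three properties will be used.

- **(G1)** $u(0)=\gamma(S)$ and $\nabla u(0)=\int_S y\,d\gamma=-W\,\mathbb E n$.
- **(G2)** $W\ge I(u(0))$.
- **(G3)** $\|(y-Rn(y))-(y'+Rn(y'))\|\ge2R$ for all $y,y'\in M$.

Here (G1) follows from the divergence theorem, and (G2) is the Gaussian isoperimetric inequality [2]. Property (G3) says that an inner and an outer tangent ball are disjoint.

### 2.1 An Upper Bound on Gaussian Area

Define
$$\Lambda(\rho)=(\rho^2/d)^{(d-1)/2}e^{-(\rho^2-d)/2}.$$
By Stirling's formula, the density of $\|Y\|$ is $\Lambda$ times a factor that lies between two positive absolute constants.

The next lemma integrates along normal segments, an idea that Nazarov [13] used for convex sets. Here we pair the two sides of $M$, which cancels the first-order terms.

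**Lemma 2.1.** *For all $s>0$ and $x\in\mathbb R^d$,*
$$W\cdot\mathbb E\exp\Big(\frac{\|y\|^2-R^2+d}{2}-\frac{sd\|y-x\|^2}{2R^2}\Big)\le\sqrt{\frac{s+3/2}{2\pi}}\;s^{-d/2}\Lambda(R).$$

*Proof.* Put $\beta=sd/R^2$. For $y\in M$ let $f(r)=e^{-\beta\|y+rn-x\|^2/2}\prod_i(1+r\kappa_i)$. For $|r|<R$,
$$\frac{f(r)+f(-r)}2\ge\sqrt{f(r)f(-r)}\ge f(0)\,e^{-\beta r^2/2}\Big(1-\frac{r^2}{R^2}\Big)^{\frac{d-1}2}\ge f(0)\Big(1-\frac{r^2}{R^2}\Big)^{k},$$
where $k=(d-1+sd)/2$. By log-convexity of $\Gamma$,
$$\int_{-R}^R(1-r^2/R^2)^k\,dr=R\sqrt\pi\,\frac{\Gamma(k+1)}{\Gamma(k+3/2)}\ge R\sqrt{\frac{\pi}{k+1}} .$$
The integral of $e^{-\beta\|\cdot-x\|^2/2}$ over the $R$-neighborhood of $M$ is at most $(2\pi/\beta)^{d/2}$. Hence
$$\int_M e^{-\beta\|y-x\|^2/2}\,dA\le\Big(\frac{2\pi}\beta\Big)^{d/2}\sqrt{\frac{d+sd+1}{2\pi R^2}} .$$
Multiply by $(2\pi)^{-d/2}e^{-(R^2-d)/2}$ and use $1/d\le1/2$. $\square$

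### 2.2 From Regular Values to Isotopy

Write $u_\sigma$ when the bandwidth varies.

**Lemma 2.2.** *If $t\in(0,1)$ is a regular value of $u_{\sigma'}$ for all $0<\sigma'\le\sigma$, then $\{u_\sigma\ge t\}$ is ambient isotopic to $S$.*

*Proof.* Choose $N$ with $\gamma(B(0,N))>\max(t,1-t)$. At distance at least $N\sigma'$ from $M$, we have $u_{\sigma'}>t$ inside $S$ and $u_{\sigma'}<t$ outside.

For $y\in M$, the set $(S-y)/\sigma'$ agrees with a half-space on two tangent balls of radius $R/\sigma'$. As $\sigma'\to0$, dominated convergence shows that $r\mapsto u_{\sigma'}(y+\sigma'rn(y))$ tends to $\Phi(-r)$ in $C^1[-N,N]$, uniformly in $y$. So for a small $\sigma_1$, the function $u_{\sigma_1}$ crosses $t$ exactly once, and transversally, on each normal segment. Sliding along these segments gives an ambient isotopy from $S$ to $\{u_{\sigma_1}\ge t\}$.

The set $\{(x,\sigma'):\sigma_1\le\sigma'\le\sigma,\ u_{\sigma'}(x)=t\}$ is compact, and $\nabla u_{\sigma'}\neq0$ on it. Cut off the time-dependent field $-(\partial_{\sigma'}u_{\sigma'})\nabla u_{\sigma'}/\|\nabla u_{\sigma'}\|^2$ outside a neighborhood of this set. Its flow carries $\{u_{\sigma_1}\ge t\}$ to $\{u_\sigma\ge t\}$. $\square$

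### 2.3 The Kernel Density Estimate of a Ball

Let $g_\rho(r)=\gamma(B(re_1,\rho))$ and $m_\rho(r)=-g_\rho'(r)=\int_{B(re_1,\rho)}y_1\,d\gamma$. Two applications of the divergence theorem give
$$m_\rho(r)=-\varphi(\rho e_1)e^{-r^2/2}\int_{\|w\|=\rho}\frac{w_1}{\rho}e^{-rw_1}dA=\varphi(\rho e_1)\,r e^{-r^2/2}\int_{B(0,\rho)}e^{-rw_1}dw .$$
Therefore
$$m_\rho(r)=A_\rho\,r\,e^{-r^2/2}F(\rho^2r^2),\qquad A_\rho=\varphi(\rho e_1)\,\mathrm{Vol}\,B(0,\rho),\tag{1}$$
where
$$F(x)=\sum_{j\ge0}\frac{\Gamma(d/2+1)\,(x/4)^j}{j!\,\Gamma(d/2+1+j)}=\prod_{k\ge1}(1+\alpha_kx),\qquad\alpha_k>0,\quad\sum_k\alpha_k=\frac1{2d+4}.\tag{2}$$
The product is the classical factorization of the Bessel function $J_{d/2}$ [18, §15.41]. In particular, $g_\rho$ is strictly decreasing on $[0,\infty)$, and $F(x)\le e^{x/(2d+4)}$ for $x\ge0$.

## 3 A Ball and a Shell Obstruct Reconstruction

*Proof of Theorem 1.1.* Choose $L\ge3R$ so large that $A_L<A_R$ and $\gamma(B(0,L))>1-\varepsilon$. For $\xi\ge L+3R$, to be fixed below, let
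$$S=\{y:R\le\|y\|\le L\}\ \cup\ \overline{B(\xi e_1,R)} .$$
This body is $R$-regular. It is disconnected, and so is its complement. With $g=g_L-g_R$ we have
$$u(x)=g(\|x\|)+g_R(\|x-\xi e_1\|).$$
Rotating $x$ about the origin toward the positive $e_1$-axis does not decrease $u$. Rotating it toward the negative axis does not increase $u$. So it suffices to study $f(r)=u(re_1)$.

*The profile of the shell.* By (1) and (2), $e^{r^2/2}g'(r)$ is an odd power series. Its coefficient of $r^{2j+1}$ has the sign of $A_RR^{2j}-A_LL^{2j}$. For some $j_0\ge1$, the coefficients are therefore nonnegative for $j<j_0$ and negative for $j\ge j_0$, and the first is positive. After division by $r^{2j_0}$, the series has negative derivative on $(0,\infty)$ and runs from $+\infty$ to $-\infty$. Hence there is an $r_*>0$ with $g'>0$ on $(0,r_*)$, $g'<0$ on $(r_*,\infty)$, and $g''(r_*)<0$.

*Low levels.* If $t\le0$ then $U_t=\mathbb R^d$. Let $0<t\le1-\theta-\varepsilon$, so that $t<g(0)$. Then $f>t$ on $[-r_*,0]$, and $f$ is increasing on $(-\infty,-r_*]$. Thus $\{r\le0:f(r)<t\}$ is a half-line. Every point outside $U_t$ can be rotated onto it without entering $U_t$, so $\mathbb R^d\setminus U_t$ is connected. By Alexander duality, the Čech cohomology of $U_t$ in degree $d-1$ vanishes. That of $S$ does not.

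*High levels.* Fix $\delta>0$ with $g''<0$ on $[r_*,r_*+\delta]$. Fix $N>r_*+\delta$ with $g(N)<\varepsilon$. For $\xi>N$, the function $r\mapsto g_R(\xi-r)$ is increasing on $[0,N]$, and it tends to $0$ in $C^2[0,N]$ as $\xi\to\infty$. So we can fix $\xi$ such that $f$ is increasing on $[0,r_*]$, strictly concave on $[r_*,r_*+\delta]$, and decreasing on $[r_*+\delta,N]$. Beyond $N$ we have $f<\varepsilon+\theta$.

For $t\ge\theta+\varepsilon$, the set $\{r\ge0:f(r)\ge t\}$ is therefore an interval or empty. Every point of $U_t$ can be rotated onto it within $U_t$. So $U_t$ is connected or empty, while $S$ has two components.

Finally, if $\sigma>R/r_d$ then $\theta<1/2$, and $\varepsilon=1/2-\theta$ covers all levels. $\square$

## 4 An Explicit Gradient Bound

*Proof of Theorem 1.3.* Suppose $u(0)=\Phi(z)$. Put $k=\sqrt{1+z^2}$, so that $\rho=\sqrt d+k\le R$. From $\ln(1+k/\sqrt d)\le k/\sqrt d$ we get $\Lambda(\rho)\le e^{-k^2/2}$.

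The body $S$ is also $\rho$-regular. Apply Lemma 2.1 with $\rho$ in place of $R$, with $s=1$ and with $x=0$. Together with (G2) this gives
$$W\cdot\mathbb E\exp\Big(\tfrac12\big(1-\tfrac d{\rho^2}\big)(\|y\|^2-\rho^2)\Big)\le\sqrt{\frac{5}{2e}}\,\varphi_1(z)<W .$$
By Jensen's inequality, $\mathbb E\|y\|^2<\rho^2$.

Now square (G3), and add the same inequality with $y$ and $y'$ exchanged. The result is
$$\langle n(y),n(y')\rangle\ge1-\frac{\|y-y'\|^2}{2R^2}.$$
Averaging over independent $y$ and $y'$ yields
$$\|\mathbb En\|^2\ge1-\mathbb E\|y\|^2/R^2>1-\rho^2/R^2 .$$
The gradient bound follows from (G1) and (G2). It holds at every smaller bandwidth too, so Lemma 2.2 gives the isotopy. $\square$

## 5 The Ball is Extremal

The estimates of Section 4 lose constant factors, so they cannot reach the level $\theta$. To reach it we compare $S$ with one of its own tangent balls.

**Theorem 5.1.** *Let $\sigma=1$ and $R\ge C_0$, and let $S$ be $R$-regular. If $\operatorname{dist}(x,M)<R$ and $1-\theta\le u(x)\le\theta$, then $\nabla u(x)\ne0$.*

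Here is the plan. Suppose a critical point lies at distance $c>0$ from the center of a tangent ball. We show that the boundary must then stand off from that ball by an average distance of order at least $c$. We also show that the bound on $u$ leaves too little mass outside the ball to allow this.

### 5.1 Geometry at a Critical Point

This subsection does not use $R\ge C_0$. Suppose that
$$\operatorname{dist}(0,M)<R,\qquad1-\theta\le u(0)\le\theta,\qquad\nabla u(0)=0 .$$
Then $\theta\ge1/2$, so $R^2\ge r_d^2>d-1$.

We may assume $0\in S$. Otherwise replace $S$ by the closure of its complement, which replaces $u$ by $1-u$ and $n$ by $-n$. Neither (G1)–(G3), nor Lemma 2.1, nor the estimates below need $S$ to be bounded.

Let $y_0$ be the point of $M$ nearest to $0$, and rotate so that $n(y_0)=e_1$. Then $y_0=(R-c)e_1$ with $0<c\le R$. The inner and outer tangent balls at $y_0$ are
$$B=B(-ce_1,R)\subset S,\qquad B'=B((2R-c)e_1,R)\subset\mathbb R^d\setminus S .$$
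For $y\in M$ define
$$w=y+ce_1,\qquad b=w-Rn(y),\qquad q=\frac{\|w\|^2-R^2}{R},\qquad\zeta=\frac{\|y\|^2-R^2}{R}.$$
Since $M$ avoids $B$, we have $q\ge0$. Near $B$, the quantity $q$ is about twice the distance to $B$. Directly from the definitions,
$$R\le\|w\|\le R+q/2,\qquad Rq=R\zeta+2cw_1-c^2.\tag{3}$$

**Lemma 5.1.** *On $M$ we have $b_1\le q/2$, $\ 0\le\langle w,b\rangle\le3Rq/2$, and $\langle w,n\rangle\ge R-q/2$.*

*Proof.* Applying (G3) to $y$ and $y_0$ in both orders gives $\|w+Rn\|\ge2R$ and $\|b-2Re_1\|\ge2R$. By the parallelogram law, the first inequality gives $\|b\|^2\le2Rq$. The second gives $b_1\le\|b\|^2/(4R)\le q/2$.

Expanding $\|w-b\|^2=R^2$ gives $\langle w,b\rangle=(Rq+\|b\|^2)/2$, which proves the middle claim. The last claim follows from $R\langle w,n\rangle=\|w\|^2-\langle w,b\rangle$. $\square$

**Lemma 5.2.** *We have*
$$(R-c)\,\mathbb Eq+c^2\le R\,\mathbb E\zeta,\tag{4}$$
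$$c\;\mathbb E\big[\|y\|^2-y_1^2\big]\le4R^2\,\mathbb E\big[q+q^2/R\big].\tag{5}$$

*Proof.* By (G1), $\mathbb En=0$. So $\mathbb Ew_1=\mathbb Eb_1\le\mathbb Eq/2$, and averaging the identity in (3) gives (4).

For (5) we use the field $V(y)=\|y\|^2e_1-y_1y$. It satisfies $\langle V,y\rangle=0$ and $\operatorname{div}(\varphi V)=-(d-1)y_1\varphi$. Since $\int_Sy_1\,d\gamma=0$, the divergence theorem gives $\mathbb E\langle V,n\rangle=0$. Substituting $Rn=y+ce_1-b$, we obtain
$$c\;\mathbb E\big[\|y\|^2-y_1^2\big]=\mathbb E\langle V,b\rangle=\mathbb E\big[\langle y,w\rangle b_1-y_1\langle w,b\rangle\big].$$
Because $c\le R\le\|w\|$, we have $0\le\langle y,w\rangle\le2\|w\|^2$ and $|y_1|\le2\|w\|$. By Lemma 5.1, the last integrand is at most
$$\|w\|^2q+3R\|w\|q\le4\|w\|^2q=4R^2(q+q^2/R).\qquad\square$$

### 5.2 The Boundary Concentrates

From here on, $X\lesssim X'$ means $X\le CX'$, and $C$ denotes absolute constants. None of them depends on $d$, $R$, $S$ or $C_0$. We take $C_0\ge4$ and enlarge it finitely many times. Put
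$$H=1+(R-\sqrt d)_+ .$$

**Lemma 5.3.** *We have $W\gtrsim H(1-\theta)\gtrsim\Lambda(R)$ and $\mathbb E\,e^{H\zeta_+/8}\lesssim1$.*

*Proof.* Let $\delta=1-\theta\le1/2$. By (G2) and the standard lower estimate for $I$,
$$W\ge I(\delta)\gtrsim\delta\sqrt{\ln(1/\delta)} .$$
Gaussian concentration gives $\delta\le e^{-(R-\sqrt d)_+^2/2}$, so $W\gtrsim H\delta$.

For $R\le\rho\le R+1/H$ we have
$$(\ln\Lambda)'(\rho)=\frac{d-1}\rho-\rho\ge-2\big(\rho-\sqrt{d-1}\big)\ge-4H .$$
Integrating the density of $\|Y\|$ over this interval gives $\delta\gtrsim\Lambda(R)/H$.

Next apply Lemma 2.1 with $x=0$ and $s=1-1/(2\sqrt d)$. Since $W\gtrsim\Lambda(R)$, it gives
$$\mathbb E\,e^{\lambda\zeta}\lesssim s^{-d/2}e^{-(1-s)d/2}\le e^{1/8},\qquad\lambda=\frac{R^2-d+\sqrt d/2}{2R}.$$
It remains to check that $\lambda\ge H/8$. If $k=R-\sqrt d\ge0$, then $R^2-d\ge Rk$ and $RH\le\sqrt d+2Rk$, so $\lambda\ge H/4$. If $R<\sqrt d$, then $H=1$, and the numerator of $\lambda$ is at least $R/2-1\ge R/4$. $\square$

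In particular, $\mathbb E\zeta_+\lesssim1/H$ and $\mathbb E\zeta_+^2\lesssim1/H^2$.

### 5.3 The Boundary Must Stand Off from the Ball

**Lemma 5.4.** *We have $c\lesssim\mathbb E[q+q^2]$ and $c\lesssim1/H$. Moreover $\mathbb E\,e^{q/16}\lesssim1$.*

*Proof.* By (4), $\mathbb E\zeta\ge0$ and $c^2\lesssim R$. So $c\le R/4$ if $C_0$ is large, and then (4) gives $\mathbb Eq\lesssim1/H$.

By (3), $(R-c)q\le R\zeta+2cR$. Hence
$$q\le2\zeta_++4c\le2\zeta_++R.\tag{6}$$
It follows that $q^2/R\le q+2\zeta_++4\zeta_+^2/R$, and so
$$\mathbb E[q+q^2/R]\lesssim1/H.\tag{7}$$

To use (5), we must show that the boundary measure is not concentrated near the $e_1$-axis. Let $\Delta=\min_\pm\|y\mp Re_1\|^2$. Add the two instances $x=\pm Re_1$ of Lemma 2.1, and use $W\gtrsim\Lambda(R)$. For $s\ge1$ this gives
$$\mathbb E\exp\Big(\frac{R\zeta+d}2-\frac{sd\Delta}{2R^2}\Big)\le Cs^{-(d-1)/2}\le Cs^{-1/2}.$$
Fix an absolute constant $s$ that makes the right side at most $1$. Jensen's inequality and $\mathbb E\zeta\ge0$ then give $\mathbb E\Delta\ge R^2/s$. On the other hand,
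$$\Delta=\|y\|^2-y_1^2+(R-|y_1|)^2\le\|y\|^2-y_1^2+|R^2-y_1^2|\le2(\|y\|^2-y_1^2)+R|\zeta| ,$$
and $\mathbb E|\zeta|\le2\mathbb E\zeta_+\lesssim1$. For large $C_0$ we conclude that $\mathbb E[\|y\|^2-y_1^2]\gtrsim R^2$.

Now (5) gives $c\lesssim\mathbb E[q+q^2/R]$. This proves the first claim, and with (7) it proves the second. The third follows from (6), the bound $c\lesssim1$, and Lemma 5.3. $\square$

### 5.4 There is Little Mass Outside the Ball

**Lemma 5.5.** *There is a point $x_*\in\{0,-ce_1\}$ with $\|x_*\|\lesssim1/R$ such that*
$$\int_{S\setminus B}\varphi(y-x_*)\,dy\lesssim\frac{c^2W}{R}.$$

*Proof.* If $R^2\le2d$, take $x_*=0$. By (1) and (2), $m_R(r)\le A_Rre^{r^2}$. Since $c\lesssim1$,
$$\gamma(S\setminus B)\le\theta-g_R(c)=\int_0^cm_R(r)\,dr\lesssim A_Rc^2 .$$
The number $A_R$ is $R/d$ times the density of $\|Y\|$ at $R$. So $A_R\lesssim\Lambda(R)/R\lesssim W/R$.

If $R^2>2d$, take $x_*=-ce_1$. Here $H\gtrsim R$, so $c\lesssim1/R$. The complement $T=\mathbb R^d\setminus S$ has $\gamma(T)\ge1-\theta$ and $\int_Ty_1\,d\gamma=0$. Using $e^{-cy_1}\ge1-cy_1$, we get
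$$\int_T\varphi(y+ce_1)\,dy=e^{-c^2/2}\int_Te^{-cy_1}d\gamma\ge e^{-c^2/2}(1-\theta).$$
The Gaussian centered at $-ce_1$ gives mass exactly $\theta$ to $B$. The mass left for $S\setminus B$ is therefore at most $(1-\theta)c^2/2$. Finally, $1-\theta\lesssim W/H\lesssim W/R$ by Lemma 5.3. $\square$

**Lemma 5.6.** *For an absolute constant $C_1$, we have $\mathbb E\big[\min(q,1/q)\,e^{-C_1q/R}\big]\lesssim c^2/R$.*

*Proof.* For $y\in M$ put $\ell(y)=\frac13\min(q,1/q)$, with $\ell=0$ when $q=0$. The distance from $y$ to $B$ is
$$\|w\|-R=\frac{Rq}{\|w\|+R}\ge\tfrac13\min(q,1)\ge\ell(y).$$
So the segments $\{y-rn(y):0<r<\ell(y)\}$ lie in $S\setminus B$. They are pairwise disjoint.

On such a segment the Jacobian is at least $(1-r/R)^{d-1}\ge e^{-rR-r^2}$, because $d-1\le R^2$. By Lemma 5.1, $\langle y-x_*,n\rangle\ge R-q/2-c$. The terms $rR$ cancel, and we find
$$(1-r/R)^{d-1}\varphi(y-rn-x_*)\ge\varphi(y-x_*)\,e^{-rq/2-rc-3r^2/2}\gtrsim\varphi(y-x_*).$$
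Since $\|x_*\|\lesssim1/R$ and $\|y\|\le2R+q$, we also have $\varphi(y-x_*)\gtrsim\varphi(y)e^{-C_1q/R}$. Integrating over all the segments gives
$$W\cdot\mathbb E\big[\ell\,e^{-C_1q/R}\big]\lesssim\int_{S\setminus B}\varphi(y-x_*)\,dy .$$
Now apply Lemma 5.5. $\square$

### 5.5 Reconstruction at Every Level in $[1-\theta,\theta]$

*Proof of Theorem 5.1.* Suppose the theorem fails, and adopt the setting of Section 5.1. Note that $(q+q^2)^2\le\min(q,1/q)\,(1+q)^5$. By Lemma 5.4 and the Cauchy–Schwarz inequality,
$$c^2\lesssim\big(\mathbb E[q+q^2]\big)^2\le\mathbb E\big[\min(q,1/q)e^{-C_1q/R}\big]\cdot\mathbb E\big[(1+q)^5e^{C_1q/R}\big].$$
If $C_0\ge32C_1$, the last factor is $\lesssim1$ by Lemma 5.4. Lemma 5.6 then gives $c^2\lesssim c^2/R$. Since $c>0$, this bounds $R$ by an absolute constant. Taking $C_0$ larger than that constant gives a contradiction. $\square$

*Proof of Theorem 1.2.* Necessity follows from Theorem 1.1. For sufficiency, let $1-\theta\le t\le\theta$ and $0<\sigma'\le\sigma$. Let $\theta'\ge\theta$ be the value of $\theta$ at bandwidth $\sigma'$.

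By Theorem 5.1, $u_{\sigma'}$ has no critical point of value $t$ at distance less than $R$ from $M$. Consider a point $x$ at distance at least $R$. If $x\notin S$, then $u_{\sigma'}(x)<1-\theta'$, strictly because $S$ is bounded. If $x\in S$, then $u_{\sigma'}(x)\ge\theta'$, with equality only if $S=\overline{B(x,R)}$.

So Lemma 2.2 applies, unless $S$ is a ball of radius $R$ and $t=\theta$. In that case $U_t$ is the center, because $g_R$ is strictly decreasing. $\square$

## 6 The Critical Bandwidth

In the plane and in space, the two tangent balls alone exclude critical points at level $1/2$.

**Lemma 6.1.** *Let $d\in\{2,3\}$, $\sigma=1$ and $R=r_d$, and let $S$ be $R$-regular. If $\operatorname{dist}(x,M)<R$ and $u(x)=1/2$, then $\nabla u(x)\neq0$.*

*Proof.* Suppose otherwise, and adopt the setting of Section 5.1 with $\theta=1/2$. Write $m=m_R$, $A=A_R$ and $v(r)=\int_0^rm$. By (2),
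$$v(r)\le \frac{A(1-e^{-\lambda r^2})}{2\lambda},\qquad\lambda=\frac12-\frac{R^2}{2d+4}>0 .$$
This bound and the first four terms of the series (2) give the following values.

| $d$ | $R^2$ | $A$ | $m(1.03)$ | $v(1.03)$ | $m(2R-1.03)$ |
|---|---|---|---|---|---|
| 2 | $1.38629\ldots$ | $0.3465\ldots$ | $>0.250$ | $<0.156$ | $>0.254$ |
| 3 | $2.36597\ldots$ | $0.2965\ldots$ | $>0.228$ | $<0.138$ | $>0.179$ |

*Case $c\le1.03$.* The set $S\setminus B$ has Gaussian measure $v(c)$. Since $\int_Sy_1\,d\gamma=0$, it also has $\int_{S\setminus B}y_1\,d\gamma=m(c)$. Among sets of given measure, a half-space maximizes this integral. So $m(c)\le\varphi_1(z)$, where $\Phi(-z)=v(c)$.

Here $z\ge1$, because $v(c)<0.156<\Phi(-1)$. The ratio $\varphi_1(z)^2/\Phi(-z)$ decreases for $z\ge1$, by the Mills ratio bound $\varphi_1(z)/\Phi(-z)\le z+1/z$. Thus
$$m(c)^2/v(c)\le\varphi_1(1)^2/\Phi(-1)<0.37 .$$

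Now write $m(r)=Ar\psi(r^2)$. By (2), $-\ln\psi$ is convex and increasing. Hence $\psi(\tau x)/\psi(x)$ is nondecreasing in $x$ for each $\tau\in[0,1]$, and
$$\frac{m(r)^2}{v(r)}=\frac{2A\,\psi(r^2)}{\int_0^1\psi(\tau r^2)/\psi(r^2)\,d\tau}$$
is decreasing in $r$. By the table it exceeds $0.376$ at $r=1.03$, a contradiction.

*Case $1.03\le c\le R$.* Let $f=-1$ on $S$ and $f=1$ elsewhere, so that $\int fy_1\,d\gamma=0$. The balls $B$ and $B'$ contribute $\Sigma=m(c)+m(2R-c)$ to this integral. The rest of $\mathbb R^d$ contributes at least $-(\int|y_1|\,d\gamma-\Sigma)$. Therefore
$$\Sigma\le\tfrac12\int|y_1|\,d\gamma=\frac1{\sqrt{2\pi}}<0.4 .$$

By (1) and (2), $(\ln m)''\le-1+R^2/(d+2)<0$. So $\ln m(c)+\ln m(2R-c)$ is concave, and it is symmetric about $c=R$. Hence
$$\Sigma\ge2\sqrt{m(c)\,m(2R-c)}\ge2\sqrt{m(1.03)\,m(2R-1.03)}>0.4,$$
again a contradiction. $\square$

*Proof of Theorem 1.4.* The negative statement follows from Theorem 1.1. Theorem 1.3 with $z=0$ covers $\sigma\le R/(\sqrt d+1)$. Theorem 1.2 covers $\sigma\le R/r_d$ when $d\ge C_0^2+1$.

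Let $d\in\{2,3\}$ and $\sigma'\le\sigma\le R/r_d$. Then $S$ is $\sigma'r_d$-regular. Lemma 6.1 excludes critical points of $u_{\sigma'}$ of value $1/2$ at distance less than $\sigma'r_d$ from $M$. As in the proof of Theorem 1.2, a more distant point has value $1/2$ only if $S$ is a ball of radius $\sigma'r_d$. This forces $\sigma'=\sigma=R/r_d$, and then $U_{1/2}$ is a point, which is homotopy equivalent to $S$. In all other cases Lemma 2.2 applies. $\square$

## 7 Stability and Sampling

The gradient bound carries reconstruction over to any measure close to $\mu$ in kernel distance, such as a sample or a coreset.

**Corollary 7.1.** *Let $S$ be $R$-regular and $\sigma\le R/(\sqrt d+2)$. If a probability measure $\nu$ satisfies $D_K(\mu,\nu)\le a/(10\,\sigma d^{1/4})$, then $\{\mathrm{KDE}_\nu\ge a/2\}$ is ambient isotopic to $S$.*

*Proof.* In the reproducing kernel Hilbert space of $K$, the function $\mathrm{KDE}_\nu-\mathrm{KDE}_\mu$ has norm $D_K(\mu,\nu)$. Evaluation at a point has norm $\sigma$, and a unit directional derivative at a point has norm $1$. So $h=(\mathrm{KDE}_\nu-\mathrm{KDE}_\mu)/a$ satisfies
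$$|h|\le d^{-1/4}/10,\qquad\sigma\|\nabla h\|\le d^{-1/4}/10 .$$

Suppose $u(x)+\tau h(x)=1/2$ for some $\tau\in[0,1]$. Then $u(x)=\Phi(z)$ with $|z|<1$, and Theorem 1.3 gives
$$\sigma\|\nabla u(x)\|>\varphi_1(1)\sqrt{\frac{2-\sqrt2}{\sqrt d+2}}>\frac{d^{-1/4}}{10}.$$
Thus $1/2$ is a regular value of every $u+\tau h$. These functions vanish at infinity uniformly in $\tau$. The flow argument of Lemma 2.2 therefore carries $U_{1/2}$ to $\{u+h\ge1/2\}$, and $U_{1/2}$ is ambient isotopic to $S$ by Theorem 1.3. $\square$

For the empirical measure $\nu$ of $N$ independent samples from $\mu$, the expected value of $D_K(\mu,\nu)^2$ is at most $\sigma^2/N$. By Markov's inequality, the corollary applies with probability at least $1-\delta$ once
$$N\ge\frac{100\sqrt d\;\mathrm{Vol}(S)^2}{\delta\,(2\pi\sigma^2)^d}.$$

## 8 Future Directions

We conjecture that Theorem 1.2 holds without the assumption $R/\sigma\ge C_0$. Only finitely many dimensions, and a bounded range of $R/\sigma$, remain.

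Our proofs use tangent balls on both sides of the boundary. Phillips, Wang and Zheng suggest weakening such hypotheses to $\mu$-reach, and we do not know the sharp thresholds in that setting. It is also open which other radial kernels have the ball as their extremal body.
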